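# Polynomial convergence of a long-step infeasible algorithm based on the Gauss-Newton direction with a corrector

Claude

*Autonomous unpublished manuscript*

**Key words:** Interior-point method, semidefinite programming, Gauss-Newton, wide neighbourhood, infeasible start.
**MSC:** 65K05, 90C51, 90C22.

## Abstract

We prove polynomial convergence of a long-step, infeasible, primal-dual algorithm for semidefinite programs whose directions are least squares solutions of the unscaled, unsymmetrized Gauss-Newton system. Each step combines the usual direction with one corrector obtained from the same Jacobian. The iterates move in an enlargement of the region where the eigenvalues of $(ZX+XZ)/2\mu$ lie in a fixed, arbitrarily wide interval.

After a one-time change of units, the algorithm needs $\mathcal O(\sqrt n\log(\mu_0/\epsilon))$ iterations from a feasible point of this region. It needs $\mathcal O(n\log(\mu_0/\epsilon))$ iterations from an infeasible point of the region that dominates a primal-dual solution. The constants depend only on the interval. If the solution is unique and strictly complementary and the centering parameter is zero, the iterates also converge quadratically. An example shows that the method can stall if the corrector is removed.

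## 1 The Gauss-Newton direction with long steps

This paper gives a polynomial iteration bound for a long-step infeasible algorithm built on the Gauss-Newton direction of [6]. Kruk and Wolkowicz [7, Theorem 3.3] proved convergence of a short-step algorithm for this direction. They assume strict feasibility, a unique and strictly complementary solution, and a start very close to the central path. Their relative reduction of the barrier parameter is at most $\sigma_{\min}^3/(32\sqrt n\mu_0)$ per step, where $\sigma_{\min}$ bounds from below the singular values of the Jacobian along the path. They pose two problems: to remove the dependence on $\sigma_{\min}$, and to prove polynomial convergence of an infeasible algorithm that is not confined to a narrow neighbourhood.

We solve both problems, at the price of a normalization of the data and a second right-hand side in each iteration. Our bounds need neither uniqueness nor strict complementarity, and the infeasible bound does not need strict feasibility. Under the hypotheses of [7] on the problem, the dependence on the tolerance improves from $\log(1/\epsilon)$ to $\log\log(1/\epsilon)$. The main result is Theorem 3.3. Related work is discussed in Section 4.

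We consider the pair

$$\text{Primal}\qquad \min\{\langle C,X\rangle \mid \mathcal A(X)=b,\ X\in\mathbb S^n_+\},\tag{1}$$

$$\text{Dual}\qquad \max\{\langle b,y\rangle \mid \mathcal A^*(y)+Z=C,\ Z\in\mathbb S^n_+\},\tag{2}$$

where $\mathcal A:\mathbb S^n\to\mathbb R^m$ is linear and surjective. The norm $\|\cdot\|$ is Euclidean (Frobenius for matrices) and $\|\cdot\|_2$ is the spectral norm. We write $\operatorname{sym}M=(M+M^t)/2$ and $\operatorname{skew}M=(M-M^t)/2$. For $s=(X,y,Z)$ put

$$R(s):=(\mathcal A^*(y)+Z-C,\ \mathcal A(X)-b),\qquad F(s):=(R(s),\ ZX).$$

A *solution* is a point $s^*$ with $F(s^*)=0$ and $X^*,Z^*\succeq0$.

The values of $F$ lie in $\mathbb Y:=(\mathbb S^n\times\mathbb R^m)\times\mathbb R^{n\times n}$. We write elements of $\mathbb Y$ as $(w,M)$ with $w=(w_d,w_p)$, and abbreviate $[M]:=(0,M)$. With $ds=(dX,dy,dZ)$, the Jacobian $J=F'(s)$ satisfies

$$J\,ds=\big(\mathcal A^*(dy)+dZ,\ \mathcal A(dX),\ Z\,dX+dZ\,X\big),\qquad F(s+ds)=F(s)+J\,ds+[dZ\,dX].\tag{3}$$

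The Gauss-Newton direction towards a target $u\in\mathbb Y$ is $-J^\dagger(F(s)-u)$, where $\dagger$ denotes the Moore-Penrose inverse. In [7] the target is a multiple of $[I]$.

Fix any $0<\gamma\le1\le\Gamma$, and set

$$\kappa:=\frac\Gamma\gamma,\qquad \rho:=\frac1{30\kappa^2n},\qquad \delta:=\frac{10^{-6}}{\kappa^{4}},\qquad \eta:=\frac{10^{-9}}{\kappa^{7}}.\tag{4}$$

**Assumptions 1.1** *In Sections 1–3 the data, the initial point $s_0$ and the number $\mu_0>0$ satisfy the following.*

- *$X_0\succ0$ and $\gamma\mu_0I\preceq\operatorname{sym}(Z_0X_0)\preceq\Gamma\mu_0I$.*
- *One of two cases holds.*
  - **(F)** *The start is feasible, or more generally $\|R(s_0)\|\le\gamma\sqrt n\,\mu_0$. We then set $r:=0$.*
  - **(I)** *Some solution satisfies $X^*\preceq X_0$ and $Z^*\preceq Z_0$. We then set $r:=R(s_0)/\mu_0$.*
- *$\|\mathcal A^*(y)\|\ge\|y\|$ for all $y$, and $\|X_0\|_2,\|Z_0\|_2\le\rho$.*

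The last item is a choice of units. First multiply $(\mathcal A,b)$ by a large scalar and divide $y_0$ by it. Then multiply $(b,C,s_0)$ by a small scalar and $\mu_0$ by its square. These operations preserve the first item, exact feasibility, and the condition in (I). The iteration bounds depend only on the factor by which $\mu$ is to be reduced, so the two scalars do not enter them. In particular, case (I) applies to every problem that has a solution: before changing units, take $X_0=Z_0$ to be a large multiple of $I$.

In place of a single target we use the closed convex set

$$\mathcal B:=\{(w,T)\in\mathbb Y \mid \|w-r\|\le\gamma\sqrt n,\ \ \gamma I\preceq\operatorname{sym}T\preceq\Gamma I\}.\tag{5}$$

It contains $t_0:=(r,I)$. The equation $F(s)=\mu t_0$ describes the central path in case (F) and the usual infeasible central path in case (I). To project onto $\mathcal B$, one projects $w$ onto a ball, clips the eigenvalues of $\operatorname{sym}T$ to $[\gamma,\Gamma]$, and keeps $\operatorname{skew}T$.

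The neighbourhood $\mathcal N$ consists of the triples $(s,\mu,N)$, with $0<\mu\le\mu_0$ and $N\in\mathbb R^{n\times n}$, such that

$$X\succ0,\qquad \operatorname{dist}\big(F(s)-[N],\ \mu\mathcal B\big)\le\delta\gamma\mu,\qquad \|X^{1/2}NX^{-1/2}\|\le\eta\gamma\mu.\tag{6}$$

The distance in (6) is our merit function. The matrix $N$ allows the second-order term of one step to be left for the next step to correct.

With $N=0$, the neighbourhood contains every point with $X\succ0$ and $F(s)\in\mu\mathcal B$. Its width is therefore set by $\gamma$ and $\Gamma$, and $\delta,\eta$ only add a margin. For instance, $\|ZX-\mu I\|$ may be as large as $(\Gamma-1)\sqrt n\,\mu$.

**Algorithm 1** Gauss-Newton infeasible long-step

Given $0<\epsilon<\mu_0$, start from $(s,\mu,N)=(s_0,\mu_0,0)$. While $\mu>\epsilon$:

1. Choose any $\sigma\in[0,\frac12]$. Let $t$ be the projection of $(F(s)-[N])/\mu$ onto $\mathcal B$.
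2. Compute the main direction and the corrector,
$$ds^g=-J^\dagger(F(s)-\sigma\mu t_0),\qquad ds^c=-J^\dagger(F(s)-\mu t).$$
3. For $0\le\alpha<1$ put
$$ds(\alpha)=\alpha\,ds^g+(1-\alpha)\,ds^c,\qquad \mu(\alpha)=(1-\alpha+\alpha\sigma)\mu.$$
Call $\alpha$ *acceptable* if $(s+ds(\alpha),\mu(\alpha),N_+)\in\mathcal N$ for $N_+=0$ or for $N_+=dZ(\alpha)\,dX(\alpha)$.
4. With $p=\lceil\log_2(1/\mu)\rceil$, take the first acceptable number in the list
$$1-2^{-p},\ 1-2^{-(p-1)},\ \dots,\ \tfrac12,\ \tfrac14,\ \tfrac18,\ \dots$$
Move to the corresponding triple, preferring $N_+=0$.

Each iteration needs one factorization of $J$. If $N=0$ and $F(s)\in\mu\mathcal B$, the corrector vanishes and the step is an ordinary damped Gauss-Newton step. In case (F), and whenever $\sigma=0$, the direction $ds^g$ is exactly that of [7] for the target $\sigma\mu$.

## 2 Merit function and wide neighbourhood

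This section estimates the length of a Gauss-Newton step and its effect on the merit function. The Jacobian may be arbitrarily ill-conditioned. We therefore compare the least squares solution with the solution of a square system, in a norm adapted to $X$.

For $X\succ0$ write $\widehat M:=X^{1/2}MX^{-1/2}$. In an orthonormal eigenbasis of $X$, with eigenvalues $x_i$, let $p_{ij}:=x_i/(x_i+x_j)$ and define

$$\mathcal S(M)_{ij}:=\sqrt{p_{ij}p_{ji}}\,(M_{ij}+M_{ji}),\qquad \mathcal K(M)_{ij}:=p_{ij}M_{ij}-p_{ji}M_{ji},\qquad \|M\|_X^2:=2\sum_{i,j}p_{ij}M_{ij}^2.$$

**Lemma 2.1** *For every $M\in\mathbb R^{n\times n}$,*

$$\|\mathcal S(M)\|^2+\|\mathcal K(M)\|^2=\|M\|_X^2\le2\min\{\|M\|^2,\|\widehat M\|^2\},\tag{7a}$$

$$X\mathcal S(M)+\mathcal S(M)X=2X^{1/2}(\operatorname{sym}M)X^{1/2}=\widehat MX+X\widehat M^t,\tag{7b}$$

$$\|\mathcal K(M)\|\le\|\operatorname{skew}\widehat M\|.\tag{7c}$$

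*Moreover:*

- *$\mathcal S(M)=0$ if and only if $M$ is skew-symmetric, and then $\mathcal K(M)=M$.*
- *If $\widehat M$ is symmetric, then $\mathcal S(M)=\widehat M$. In particular $\mathcal S(I)=I$.*
- *If $\operatorname{sym}M\succeq0$, then $\mathcal S(M)\succeq0$.*

*Proof.* Since $p_{ij}+p_{ji}=1$, we have $\mathcal S(M)_{ij}^2+\mathcal K(M)_{ij}^2=p_{ij}M_{ij}^2+p_{ji}M_{ji}^2$. Together with $p_{ij}\le\min\{1,x_i/x_j\}$, this gives (7a). Identity (7b) and the first item are checked entrywise. For (7c), note that $\mathcal K(M)_{ij}=2\sqrt{p_{ij}p_{ji}}\,(\operatorname{skew}\widehat M)_{ij}$ and $2\sqrt{p_{ij}p_{ji}}\le1$. The last two items follow from (7b), because $XS+SX=Q$ has the unique solution $S=\int_0^\infty e^{-uX}Qe^{-uX}du$. □

For the rest of this section, fix $(s,\mu,N)\in\mathcal N$ and put

$$\nu:=\gamma\mu,\qquad W:=X^{1/2}ZX^{1/2}=\widehat{ZX}.$$

Let $t$ be the projection in step 1, and let $T$ be its last block. Then

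$$F(s)=\mu t+g+[N],\qquad \|g\|\le\delta\nu,\qquad \|\widehat N\|\le\eta\nu.\tag{8}$$

The last block $G$ of $g$ is symmetric, since the projection keeps the skew part. Also

$$\|R(s)-\mu r\|\le(\sqrt n+\delta)\nu.\tag{9}$$

The next lemma is a quantitative, perturbed form of the monotonicity behind the existence theorem of [12] for the direction of [2].

**Lemma 2.2** *We have $0.9\nu I\preceq W\preceq1.1\kappa\nu I$, so $Z\succ0$. The operator $\mathcal H(U):=\mathcal S(X^{-1/2}WUX^{1/2})$ on $\mathbb S^n$ satisfies*

$$\|\mathcal H(U)\|\le1.6\kappa\nu\|U\|,\qquad \langle U,\mathcal H(U)\rangle\ge0.85\nu\|U\|^2.\tag{10}$$

*Proof.* By Lemma 2.1 and (8), $W=\mathcal S(ZX)=W_0+\Delta$, where $W_0=\mu\mathcal S(T)$ and $\Delta=\mathcal S(G+N)$. The same lemma gives

$$\nu I\preceq W_0\preceq\kappa\nu I,\qquad XW_0+W_0X\succeq2\nu X,\qquad \|\Delta\|\le\sqrt2(\delta+\eta)\nu\le0.1\nu.$$

The bounds on $W$ follow, and (7a) gives $\|\mathcal H(U)\|\le\sqrt2\|WU\|\le1.6\kappa\nu\|U\|$.

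Write $U=XS+SX$ with $S$ symmetric. By (7b), $\langle U,\mathcal S(M)\rangle=2\operatorname{trace}(S\widehat MX)$ for every $M$. The contribution of $W_0$ to $\langle U,\mathcal H(U)\rangle$ is therefore

$$\begin{aligned}2\operatorname{trace}\big(SW_0(XS+SX)X\big)&=\langle XW_0+W_0X,\ SXS\rangle+2\langle W_0,\ SX^2S\rangle\\&\ge2\nu\langle X,SXS\rangle+2\nu\operatorname{trace}(SX^2S)\\&=\nu\|U\|^2.\end{aligned}$$

By (7a), the contribution of $\Delta$ is at most $\sqrt2\|\Delta\|\|U\|^2\le0.15\nu\|U\|^2$ in absolute value. □

We next bound the iterates by the orthogonality argument that is standard for infeasible methods [11, 13]. An extra perturbation appears because a least squares step need not satisfy the linear equations exactly.

**Lemma 2.3** *We have*

$$\langle X,Z_0\rangle+\langle X_0,Z\rangle\le4\Gamma n\mu_0,\qquad \|X\|_2,\|Z\|_2\le\frac1{7\kappa}.\tag{11}$$

*Proof.* Lemma 2.1, applied at $X_0$, gives $\gamma\mu_0I\preceq X_0^{1/2}Z_0X_0^{1/2}\preceq\Gamma\mu_0I$. Hence

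$$\langle X_0,Z_0\rangle\le\Gamma n\mu_0,\qquad X_0,Z_0\succeq(\gamma\mu_0/\rho)I.\tag{12}$$

In case (F) let $\theta=1$ and $s'=s_0$. In case (I) let $\theta=\mu/\mu_0$ and $s'=\theta s_0+(1-\theta)s^*$, so that $R(s')=\mu r$. In both cases

$$\mu\le\theta\mu_0,\qquad X'\succeq\theta X_0,\qquad Z'\succeq\theta Z_0,\qquad \langle X',Z'\rangle\le2\theta\Gamma n\mu_0.$$

In case (I), the last inequality uses $\langle X^*,Z^*\rangle=0$, $X^*\preceq X_0$ and $Z^*\preceq Z_0$.

Let $w=R(s)-R(s')$. By (9) and Assumptions 1.1, $\|w\|\le3\sqrt n\,\theta\gamma\mu_0$. Put $\widetilde X=X'+\mathcal A^\dagger(w_p)$ and $\widetilde Z=Z'+w_d$. Since $\|\mathcal A^\dagger(w_p)\|\le\|w_p\|$ and $3\sqrt n\rho\le0.1$, (12) implies

$$0.9X'\preceq\widetilde X\preceq1.1X',\qquad 0.9Z'\preceq\widetilde Z\preceq1.1Z'.$$

Now $X-\widetilde X$ is in the kernel of $\mathcal A$ and $Z-\widetilde Z$ is in the range of $\mathcal A^*$, so they are orthogonal. Using $\langle X,Z\rangle=\operatorname{trace}W\le1.1\Gamma n\mu$, we obtain

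$$\begin{aligned}0.9\,\theta\big(\langle X,Z_0\rangle+\langle X_0,Z\rangle\big)&\le\langle X,\widetilde Z\rangle+\langle\widetilde X,Z\rangle\\&=\langle X,Z\rangle+\langle\widetilde X,\widetilde Z\rangle\le3.52\,\theta\Gamma n\mu_0.\end{aligned}$$

This proves the first bound. With (12), it gives $\operatorname{trace}X+\operatorname{trace}Z\le4\kappa n\rho\le1/(7\kappa)$. □

We measure a right-hand side $v=(w,M)$ by the seminorm

$$|v|:=\|M\|_X+\min_{\mathcal A(\bar X)=w_p}\kappa\nu\|X^{-1/2}\bar XX^{-1/2}\|+\min_{\bar Z\in w_d+\operatorname{range}\mathcal A^*}\|X^{1/2}\bar ZX^{1/2}\|.$$

By Lemmas 2.2 and 2.3, $\kappa\nu\|X^{-1}\|_2\le\kappa\|Z\|_2/0.9\le1$ and $\|X\|_2\le1$. The choices $\bar X=\mathcal A^\dagger(w_p)$ and $\bar Z=w_d$, together with (7a), show that

$$|v|\le\sqrt2\|M\|+\|w_p\|+\|w_d\|\le2\|v\|,\qquad |[M]|\le\sqrt2\|\widehat M\|.\tag{13}$$

To a direction $ds$ we associate the matrices

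$$U:=X^{-1/2}dX\,X^{-1/2},\qquad V:=X^{1/2}dZ\,X^{1/2}.$$

They are used only in the analysis, and satisfy

$$X^{1/2}(Z\,dX+dZ\,X)X^{-1/2}=WU+V,\qquad X^{1/2}(dZ\,dX)X^{-1/2}=VU.\tag{14}$$

**Lemma 2.4** *For every $v\in\mathbb Y$ there is a unique $ds$ such that $J\,ds=v+[K]$ with $K$ skew-symmetric. It satisfies*

$$\nu\|U\|\le3|v|,\qquad \|V\|\le6\kappa|v|,\qquad \|K\|\le3\kappa|v|.\tag{15}$$

*In particular, $J$ has full column rank.*

*Proof.* Let $v=(w,M)$, and suppose first that such a $ds$ exists. Applying $\mathcal S$ to the last block gives

$$\mathcal H(U)+V=\mathcal S(M).\tag{16}$$

Let $\bar X,\bar Z$ attain the minima in $|v|$, and put $\bar U=X^{-1/2}\bar XX^{-1/2}$ and $\bar V=X^{1/2}\bar ZX^{1/2}$. The linear blocks give $\langle U-\bar U,V-\bar V\rangle=\langle dX-\bar X,dZ-\bar Z\rangle=0$. Hence, by (10) and (16),

$$0.85\nu\|U-\bar U\|^2\le\langle U-\bar U,\ \mathcal S(M)-\mathcal H(\bar U)-\bar V\rangle.$$

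It follows that

$$\nu\|U\|\le\nu\|\bar U\|+\frac{\|M\|_X+1.6\kappa\nu\|\bar U\|+\|\bar V\|}{0.85}\le3|v|.$$

Then (16) gives $\|V\|\le(1+4.8\kappa)|v|\le6\kappa|v|$.

Since $K=\mathcal K(K)=\mathcal K(Z\,dX+dZ\,X)-\mathcal K(M)$, (7c) and (14) give

$$\|K\|\le\tfrac12\|WU-UW\|+\|M\|_X\le0.55\kappa\nu\|U\|+|v|\le3\kappa|v|.$$

Here we used that any two eigenvalues of $W$ differ by at most $1.1\kappa\nu$.

Finally, the condition on $ds$ is the square linear system obtained by symmetrizing the last block of $J\,ds=v$. For $v=0$, (15) forces $dX=dZ=0$, and then $dy=0$ because $\mathcal A$ is surjective. So this system is nonsingular. □

We now pass to the least squares solution. Let $Q:=I-JJ^\dagger$, so that $Qv$ is the residual of the Gauss-Newton system with right-hand side $v$.

**Theorem 2.5** *Let $v=(w,M)\in\mathbb Y$.*

1. *$\|Qv\|\le3\kappa|v|$.*
2. *If $M$ is symmetric, then $\|Qv\|\le\big(1-\frac1{74\kappa^2}\big)\|v\|$.*
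3. *The direction $ds=-J^\dagger v$ satisfies*
$$\nu\|U\|\le3\big(|v|+2\|Qv\|\big),\qquad \|V\|\le6\kappa\big(|v|+2\|Qv\|\big).$$

*Proof.* By Lemma 2.4, $v+[K]$ lies in the range of $J$. Thus $\|Qv\|\le\|K\|$, which proves part 1.

Suppose that $M$ is symmetric and $v\ne0$. Then $v$ is orthogonal to $[K]$, and $\|K\|\le6\kappa\|v\|$ by (13) and (15). Therefore

$$\|JJ^\dagger v\|\ge\frac{\langle v,\ v+[K]\rangle}{\|v+[K]\|}=\frac{\|v\|^2}{\sqrt{\|v\|^2+\|K\|^2}}\ge\frac{\|v\|}{\sqrt{37}\,\kappa}.$$

So $\|Qv\|^2\le(1-1/(37\kappa^2))\|v\|^2$, which implies part 2.

For part 3, apply Lemma 2.4 to the right-hand side $J\,ds=Qv-v$, for which $K=0$, and use (13). □

Part 2 shows that the corrector reduces the linearized merit function at a rate independent of the singular values of $J$.

**Corollary 2.6** *The vector $c:=F(s)-\mu t$ satisfies*

$$|c|\le(2\delta+\sqrt2\eta)\nu,\qquad \|Qc\|\le(\delta-9\kappa\eta)\nu.\tag{17}$$

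*Proof.* By (8), $c=g+[N]$, and the first bound follows from (13). Apply part 2 of Theorem 2.5 to $g$ and part 1 to $[N]$ to get

$$\|Qc\|\le\Big(\delta-\frac{\delta}{74\kappa^2}+3\sqrt2\,\kappa\eta\Big)\nu.$$

Now use $\delta=10^3\kappa^3\eta$ and $10^3/74-3\sqrt2>9$. □

## 3 Convergence of the long-step algorithm

The argument has three stages. We bound the right-hand side of the main direction, deduce that a whole interval of step lengths is acceptable, and then count iterations. Put

$$\Lambda:=\begin{cases}4\kappa\sqrt n&\text{in case (F)},\\ 9\kappa^2n&\text{in case (I)},\end{cases}\qquad\qquad \alpha_0:=\frac\eta\Lambda.$$

**Lemma 3.1** *Let $(s,\mu,N)\in\mathcal N$ and $\sigma\in[0,\frac12]$. Then $h:=F(s)-\sigma\mu t_0$ satisfies $|h|\le\Lambda\nu$.*

*Proof.* Write

$$h=(R(s)-\mu r,\ 0)+[ZX-\sigma\mu I]+(1-\sigma)(\mu r,\ 0).$$

By (9), (13) and Lemma 2.2, the first two terms contribute at most

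$$2(\sqrt n+\delta)\nu+\sqrt2\,\|W-\sigma\mu I\|\le2(\sqrt n+\delta)\nu+1.6\kappa\sqrt n\,\nu\le4\kappa\sqrt n\,\nu.$$

In case (F) the third term is zero.

In case (I) let $\theta=\mu/\mu_0$. In the definition of $|(\mu r,0)|$ we may take $\bar X=\theta(X_0-X^*)$ and $\bar Z=\theta(Z_0-Z^*)$. These satisfy $0\preceq\bar X\preceq\theta X_0$ and $0\preceq\bar Z\preceq\theta Z_0$. The norm of a positive semidefinite matrix is at most its trace, and $\nu X^{-1}\preceq Z/0.9$. So (11) gives

$$|(\mu r,0)|\le\kappa\nu\theta\langle X_0,X^{-1}\rangle+\theta\langle X,Z_0\rangle\le\frac{\kappa\theta}{0.9}\,4\Gamma n\mu_0\le5\kappa^2n\nu.$$

Adding the two estimates proves the lemma. □

**Lemma 3.2** *Let $(s,\mu,N)\in\mathcal N$ and $\sigma\in[0,\frac12]$. Every $\alpha\in[0,\alpha_0]$ is acceptable.*

*Proof.* Write $ds=ds(\alpha)$, $s_+=s+ds$, $\mu_+=\mu(\alpha)$ and $N_+=dZ\,dX$. Note that $\gamma\mu_+\ge(1-\alpha)\nu\ge\nu/2$. Put

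$$u=\mu\big((1-\alpha)t+\alpha\sigma t_0\big),\qquad v=F(s)-u=(1-\alpha)c+\alpha h.$$

By convexity, $u\in\mu_+\mathcal B$. We have $ds=-J^\dagger v$, so (3) gives

$$F(s_+)-[N_+]=u+Qv.\tag{18}$$

Lemma 3.1 gives $\alpha|h|\le\eta\nu$. By (17) and part 1 of Theorem 2.5,

$$\|Qv\|\le(1-\alpha)(\delta-9\kappa\eta)\nu+3\kappa\eta\nu\le(1-\alpha)\delta\nu\le\delta\gamma\mu_+.$$

This is the second condition in (6).

Next, $|v|+2\|Qv\|\le(4\delta+3\eta)\nu\le5\delta\nu$. Part 3 of Theorem 2.5 yields

$$\|U\|\le15\delta,\qquad \|V\|\le30\kappa\delta\nu.$$

Hence $X_+=X^{1/2}(I+U)X^{1/2}\succ0$, which is the first condition.

The matrix $L=X_+^{1/2}X^{-1/2}$ satisfies $L^tL=I+U$. By (14),

$$\|X_+^{1/2}N_+X_+^{-1/2}\|=\|LVUL^{-1}\|\le\sqrt{\frac{1+15\delta}{1-15\delta}}\;450\kappa\delta^2\nu\le10^3\kappa\delta^2\gamma\mu_+.$$

Since $10^3\kappa\delta^2=\eta$, the third condition holds as well. □

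We can now state the main result.

**Theorem 3.3** *Let $0<\gamma\le1\le\Gamma$ be arbitrary and let Assumptions 1.1 hold. Then Algorithm 1 is well defined. Its iterates satisfy $X_k,Z_k\succ0$ and*

$$\|Z_kX_k\|^2\le\langle X_k,Z_k\rangle\le1.1\,\Gamma n\mu_k,\qquad \|R(s_k)\|\le(\|r\|+2\sqrt n)\,\mu_k.\tag{19}$$

*Moreover, with absolute constants in parts 1 and 2, the following hold.*

1. *In case (F), the algorithm reaches $\mu_k\le\epsilon$ within*
$$\Big\lceil\mathcal O\Big(\kappa^8\sqrt n\,\log\frac{\mu_0}\epsilon\Big)\Big\rceil$$
*iterations.*

2. *In case (I), it does so within*
$$\Big\lceil\mathcal O\Big(\kappa^9\,n\,\log\frac{\mu_0}\epsilon\Big)\Big\rceil$$
*iterations.*

3. *In either case, suppose that the solution $s^*$ is unique, that $X^*+Z^*\succ0$, and that $\sigma=0$ in every iteration. If the stopping test is omitted, then $s_k\to s^*$ and*
$$\|s_{k+1}-s^*\|=\mathcal O(\|s_k-s^*\|^2),\qquad \mu_k=\mathcal O(\|s_k-s^*\|).$$
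*Thus, as $\epsilon\to0$, the algorithm needs only $k_0+\mathcal O(\log\log(1/\epsilon))$ iterations. The number $k_0$ and the constants in this part may depend on the problem, the start, $\gamma$ and $\Gamma$, but not on $\epsilon$.*

*Proof.* We have $F(s_0)\in\mu_0\mathcal B$, so $(s_0,\mu_0,0)\in\mathcal N$. By (12), $\mu_0\le\rho^2/\gamma<1$, so $p\ge1$ in step 4. By Lemma 3.2 and induction, every iterate lies in $\mathcal N$ and step 4 returns some $\alpha\ge\alpha_0/2$.

Positive definiteness and (19) follow from Lemma 2.2, (9), (11) and the inequality $\|ZX\|^2\le\|Z\|_2\|X\|_2\langle X,Z\rangle$.

Since $\sigma\le\frac12$, we have $\mu_{k+1}\le(1-\alpha_0/4)\mu_k$. The algorithm therefore stops after at most

$$\Big\lceil\frac{4\Lambda}\eta\,\ln\frac{\mu_0}\epsilon\Big\rceil$$

iterations. This proves parts 1 and 2.

We turn to part 3. The matrices $X_k,Z_k$ are bounded by (11). The vectors $y_k$ are bounded by (19) and the injectivity of $\mathcal A^*$. Since $\mu_k\to0$, every cluster point is a solution. Hence $s_k\to s^*$.

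The Jacobian $F'(s^*)$ has full column rank [2, 6]. We recall the argument. In a suitable orthonormal basis, $X^*=\operatorname{diag}(D_1,0)$ and $Z^*=\operatorname{diag}(0,D_2)$ with $D_1,D_2\succ0$. If $F'(s^*)ds=0$, then

$$dZ_{11}=0,\qquad dX_{22}=0,\qquad dZ_{21}=-D_2\,dX_{21}D_1^{-1}.$$

The linear blocks give $0=\langle dX,dZ\rangle=-2\|D_2^{1/2}dX_{21}D_1^{-1/2}\|^2$, so the off-diagonal blocks vanish. Then $s^*+\lambda\,ds$ is a solution for small $\lambda$, and uniqueness gives $ds=0$.

Consequently $J^\dagger$ is bounded along the sequence. Consider one iterate $(s,\mu,N)$ and put $e=\|s-s^*\|$. Below, $c_1,\dots,c_4$ are constants independent of the iteration. By Lemma 2.2,

$$0.9\gamma n\mu\le\langle X,Z\rangle-\langle X^*,Z^*\rangle,$$

so $\mu\le c_1e$.

The targets $t$ are bounded. By (5), only $\operatorname{skew}T$ needs attention. We have $\mathcal K(ZX)=0$ by (7c), so

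$$\operatorname{skew}T=\mathcal K(\operatorname{skew}T)=-\mathcal K(G+N)/\mu-\mathcal K(\operatorname{sym}T).$$

The right-hand side is bounded by (7a), (5) and (8).

From (3) and $F(s^*)=0$ we get

$$F(s)=J(s-s^*)-q,\qquad q=[(Z^*-Z)(X^*-X)],\qquad \|q\|\le e^2.$$

Since $\sigma=0$, for every $\alpha\in[0,1)$ the trial point $s_+=s+ds(\alpha)$ satisfies

$$\|s_+-s^*\|=\|J^\dagger(\mu(\alpha)t+q)\|\le c_2\big(\mu(\alpha)+e^2\big).\tag{20}$$

In particular, $\|ds(\alpha)\|\le c_3e$. Identity (18) holds for every $\alpha$, and here $Qh=QF(s)=-Qq$. Together with (17), this gives

$$\|F(s_+)-\mu(\alpha)t\|\le(\delta-9\kappa\eta)\gamma\mu(\alpha)+(1+c_3^2)e^2.$$

The right-hand side is at most $\delta\gamma\mu(\alpha)$ whenever

$$\mu(\alpha)\ge c_4e^2,\qquad c_4:=\frac{1+c_3^2}{9\kappa\eta\gamma}.\tag{21}$$

For such $\alpha$ we have $\operatorname{sym}(Z_+X_+)\succ0$, so $X_+$ is nonsingular. If any $\alpha$ satisfies (21), those that do form an interval containing $0$. At $\alpha=0$ we have $X_+\succ0$ by Lemma 3.2. By continuity, $X_+\succ0$ on the whole interval. Thus every $\alpha$ satisfying (21) is acceptable with $N_+=0$.

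We claim that the selected step satisfies $\mu_+\le\max\{\mu^2,2c_4e^2\}$. This is clear if $\mu\le2c_4e^2$. Otherwise let $j$ be the largest integer in $[1,p]$ with $2^{-j}\mu\ge c_4e^2$. Then $1-2^{-j}$ is acceptable, so $\mu_+\le2^{-j}\mu$. This is at most $\mu^2$ if $j=p$, and less than $2c_4e^2$ if $j<p$.

Since $\mu\le c_1e$, the claim and (20) give $\|s_+-s^*\|=\mathcal O(e^2)$. □

The choice $\Gamma=n$ is allowed. The eigenvalue condition in (5) then holds for every pair with $\operatorname{sym}(ZX)\succeq\gamma\mu I$ and $\langle X,Z\rangle\le n\mu$, and for fixed $\gamma$ the bounds remain polynomial in $n$.

## 4 Towards a practical algorithm

A simpler method would only damp the direction of [7]. The next example shows that such a method can have no admissible step, even at a feasible point where $X$ and $Z$ commute, and even when $[\gamma,\Gamma]$ is short.

**Proposition 4.1** *Let $0<\zeta\le\gamma<1<\Gamma$. There are a pair (1-2), a number $\mu>0$ and a strictly feasible point $s$, in the units of Assumptions 1.1, with the following properties.*

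- *The matrix $ZX/\mu$ is diagonal. Its first diagonal entry is $\zeta$ and the others lie in $[\gamma,\Gamma]$.*
- *Let $\sigma\in[0,1]$, $\alpha\in(0,1]$ and $ds=-J^\dagger(F(s)-[\sigma\mu I])$. Then the $(1,1)$ entries of both*
$$ZX+\alpha(Z\,dX+dZ\,X)\qquad\text{and}\qquad(Z+\alpha\,dZ)(X+\alpha\,dX)$$
*are smaller than $\zeta(1-\alpha)\mu$.*

*Proof.* Let $\beta=\min\{1-\gamma,\Gamma-1\}$ and $n=2k+1$. Put

$$Y=\operatorname{diag}\big(\zeta,\ (1+\beta)I_k,\ (1-\beta)I_k\big),\qquad D=\frac1{2\sqrt k}\begin{bmatrix}\sqrt k&0&0\\0&-I_k&I_k\\0&I_k&0\end{bmatrix}.$$

Then $\|D\|=1$. Let the constraint matrices defining $\mathcal A$ be an orthonormal basis of $D^\perp$. For $\lambda>0$ take

$$X=\lambda I,\quad y=0,\quad Z=C=\lambda Y,\quad b=\mathcal A(X),\quad \mu=\lambda^2.$$

Write $dX=\lambda A$ and $dZ=\lambda B$. After $dy$ is eliminated, the Gauss-Newton direction minimizes

$$\lambda^{-2}\big(\|A-\langle D,A\rangle D\|^2+\langle D,B\rangle^2\big)+\|YA+B+Y-\sigma I\|^2.$$

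This function is strictly convex, because $\langle A,B\rangle=0$ and $YA+B=0$ force $A=B=0$. It is invariant under conjugation by $\operatorname{diag}(-1,I_{2k})$. So the first rows and columns of the minimizing $A$ and $B$ vanish off the diagonal.

As $\lambda\to0$, the minimizer tends to the minimizer of the last term subject to $A=\xi D$ and $B\perp D$. The convergence is uniform in $\sigma\in[0,1]$, since the minimizers are affine in $\sigma$. To solve the limit problem, compute

$$a:=\langle D,YD\rangle=\frac{\zeta+3+\beta}4\le1,\qquad \|\operatorname{skew}(YD)\|^2=\frac{\beta^2}2,\qquad \omega:=\langle D,\sigma I-Y\rangle\ge\frac{\beta\sqrt k-1}2.$$

Minimizing over $B$ leaves the symmetric residual $(\xi a-\omega)D$ and the objective $(\xi a-\omega)^2+\xi^2\beta^2/2$. Hence $\xi=2a\omega/(2a^2+\beta^2)$. For $k$ large and all $\sigma\in[0,1]$,

$$A_{11}=\frac\xi2>0,\qquad \zeta A_{11}+B_{11}=\sigma-\zeta-\frac{\beta^2\omega}{2(2a^2+\beta^2)}\le1-\frac{\beta^2\omega}6<-1.$$

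Fix such a $k$. The inequalities $A_{11}>0$ and $\zeta A_{11}+B_{11}<-1$ persist for all small $\lambda$, and they imply $A_{11}B_{11}<0$. Both entries in the statement are therefore less than $(\zeta-\alpha)\mu\le\zeta(1-\alpha)\mu$. □

With $\zeta=\gamma$, every damped Gauss-Newton step violates the classical requirement $\operatorname{sym}(ZX)\succeq\gamma\mu(\alpha)I$. With $\zeta=(1-\delta)\gamma$ and $r=0$, the point satisfies (6), but no positive step is acceptable if $ds^c$ is replaced by zero. These are boundary points of the neighbourhoods. We do not claim that the uncorrected method reaches them from a central start.

The closest earlier results are the short-step theorem of [7] and the polynomial bound of de Klerk, Peng, Roos and Terlaky [3]. The latter changes the direction by using a local norm in the least squares problem, whereas our least squares norm is the Euclidean one throughout.

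The square system of Lemma 2.4 is that of Alizadeh, Haeberly and Overton [2]. For their direction, Monteiro [10] proved polynomial bounds in narrow neighbourhoods. Kojima, Shida and Shindoh [5] proved global and local quadratic convergence in a wide neighbourhood defined, like ours, through $ZX+XZ$.

Several ingredients of Algorithm 1 have known sources:

- Projecting complementarity products onto an interval is Gondzio's centrality correction [4].
- Giving the correction a longer step than the main direction is the device by which Ai and Zhang [1] obtained the order $\sqrt n$ in a wide neighbourhood. Li and Terlaky [8] extended it to scaled, symmetrized directions for semidefinite programs.
- The use of $dZ\,dX$ in a right-hand side goes back to Mehrotra [9].

For fixed $\kappa$, the orders in Theorem 3.3 match those obtained for scaled directions in [8] (feasible start) and [11] (infeasible start). What makes them available for the unscaled least squares system is Theorem 2.5, together with the use of two different norms in (6). We know of no earlier polynomial bound for this system in a wide neighbourhood.

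Three limitations remain. The constants in (4) and the powers of $\kappa$ have not been optimized, so the guaranteed step is very small, and we report no experiments on the steps that the search actually takes. Case (I) requires an upper bound on a solution, as is usual for infeasible methods. Finally, when $X$ and $Z$ do not commute, bounding the eigenvalues of $\operatorname{sym}(ZX)$ is more restrictive than bounding those of $ZX$. We leave open whether a Gauss-Newton method is polynomial in that larger neighbourhood.

## References

[1] W. Ai and S. Zhang. An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP. *SIAM J. Optim.*, 16(2):400–417, 2005.

[2] F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton. Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results. *SIAM J. Optim.*, 8(3):746–768, 1998.

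[3] E. de Klerk, J. Peng, C. Roos, and T. Terlaky. A scaled Gauss-Newton primal-dual search direction for semidefinite optimization. *SIAM J. Optim.*, 11(4):870–888, 2001.

[4] J. Gondzio. Multiple centrality corrections in a primal-dual method for linear programming. *Comput. Optim. Appl.*, 6:137–156, 1996.

[5] M. Kojima, M. Shida, and S. Shindoh. A predictor-corrector interior-point algorithm for the semidefinite linear complementarity problem using the Alizadeh-Haeberly-Overton search direction. *SIAM J. Optim.*, 9(2):444–465, 1999.

[6] S. Kruk, M. Muramatsu, F. Rendl, R. J. Vanderbei, and H. Wolkowicz. The Gauss-Newton direction in semidefinite programming. *Optim. Methods Softw.*, 15(1):1–28, 2001.

[7] S. Kruk and H. Wolkowicz. Convergence of a short-step primal-dual algorithm based on the Gauss-Newton direction. *J. Appl. Math.*, 2003(10):517–534, 2003.

[8] Y. Li and T. Terlaky. A new class of large neighborhood path-following interior point algorithms for semidefinite optimization with $O(\sqrt n\log(\mathrm{Tr}(X^0S^0)/\epsilon))$ iteration complexity. *SIAM J. Optim.*, 20(6):2853–2875, 2010.

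[9] S. Mehrotra. On the implementation of a primal-dual interior point method. *SIAM J. Optim.*, 2(4):575–601, 1992.

[10] R. D. C. Monteiro. Polynomial convergence of primal-dual algorithms for semidefinite programming based on the Monteiro and Zhang family of directions. *SIAM J. Optim.*, 8(3):797–812, 1998.

[11] F. A. Potra and R. Sheng. A superlinearly convergent primal-dual infeasible-interior-point algorithm for semidefinite programming. *SIAM J. Optim.*, 8(4):1007–1028, 1998.

[12] M. Shida, S. Shindoh, and M. Kojima. Existence and uniqueness of search directions in interior-point algorithms for the SDP and the monotone SDLCP. *SIAM J. Optim.*, 8(2):387–396, 1998.

[13] Y. Zhang. On extending some primal-dual interior-point algorithms from linear programming to semidefinite programming. *SIAM J. Optim.*, 8(2):365–386, 1998.
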